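# When do the weak and the strong invariance principles for empirical processes hold at the same rate?

Claude

*Autonomous unpublished manuscript*

SUMMARY. — A weak invariance principle couples the empirical process with a Brownian bridge for one sample size; a strong one does so for all sample sizes at once. The general method for passing from the first to the second turns a rate $n^{-\gamma}$ into $n^{-\gamma/(2+2\gamma)}$. Consider centered i.i.d. vectors taking at most $N$ values in the unit ball of an arbitrary separable Banach space. We prove that if each of the first $n$ partial sums can be coupled separately with that of a Gaussian walk, with mean error $\varepsilon$, then all of them can be coupled simultaneously, with mean maximal error $C(1+\varepsilon)\log^{11}(2nN)$. Hence, for a Vapnik–Červonenkis class of sets or a Hölder ball, and for every law of the observations, polynomial rates pass from the weak to the strong principle with only a logarithmic loss. Some restriction is needed. We construct a Donsker class with subgaussian envelope whose weak rate is $n^{-1/2}$ and whose strong rate is, up to logarithms, no better than $n^{-3/10}$. The construction also shows that a power of $\log N$ cannot be avoided.

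*Key-words and phrases:* Invariance principles, empirical processes, Hungarian construction, Banach spaces.

**Contents.** 1. Introduction. 2. Coding numbers. 3. The transfer inequality. 4. Almost sure rates. 5. A class for which the two rates differ.

## 1. INTRODUCTION

**1.1. GENERALITIES.** — Let $x_1,x_2,\dots$ be independent observations with law $P$ on a standard Borel space. Let $\mathscr F$ be a class of measurable functions dominated by $F\in L^2(P)$; we take it countable to avoid measurability questions. Write $\|\cdot\|$ for the supremum norm over $\mathscr F$, and put
$$X_i=\delta_{x_i}-P,\qquad S_m=X_1+\dots+X_m,\qquad \nu_n=S_n/\sqrt n .$$
We assume that the Brownian bridge $G_P$ has a version in a separable subspace of $\ell^\infty(\mathscr F)$, and denote by $T_m$ the partial sums of independent copies of it. A *coupling* is a joint law of the observations and these copies. Taking infima over couplings, set
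$$\varepsilon_n=\max_{m\le n}\ \inf E\|S_m-T_m\|,\qquad \omega_n=\inf\, E\max_{m\le n}\|S_m-T_m\| .\tag{1.1}$$
The first number measures the weak invariance principle and the second the strong one. Clearly $\varepsilon_n\le\omega_n$. Our subject is the reverse inequality, for a given pair $(\mathscr F,P)$.

We say that the weak principle holds *with exponent* $\gamma\in\,]0,1/2]$ if, for each $n$, some coupling satisfies
$$\Pr\big(\|\nu_n-G_P\|>Cn^{-\gamma}\big)\le Cn^{-\gamma}.\tag{1.2}$$
Throughout, $Ln=\max(1,\log n)$, and constants $C$ may change from line to line.

**1.2. THE DIRECT CONSTRUCTIONS.**

1.2.1. For half-lines, $\varepsilon_n=O(Ln)$ and $\omega_n=O((Ln)^2)$, by Komlós, Major and Tusnády [11].

1.2.2. Their dyadic scheme was extended to other classes by Massart [14], Rio [17], Koltchinskii [10], and Cattaneo and Yu [5]. It requires partitions of the sample space that suit both $\mathscr F$ and $P$. Much of this work concerns one sample size at a time, as does the Yurinskii-type approach of [4].

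1.2.3. In Hilbert space, strong approximations in terms of moments and covariance eigenvalues are given by Götze and Zaitsev [9].

**1.3. THE WORKS OF PHILIPP, DUDLEY, MASSART, BERTHET AND MASON.** — Without rates the two principles are equivalent (Dudley and Philipp [7]). With rates, the only general passage I know of is the blocking method of Philipp [15].

1.3.1. Massart [13] observes that blocking replaces the exponent $\gamma$ by $\gamma/(2+2\gamma)$. For a V.Č.-class with real density $d$, he obtains every weak exponent below $1/(8+10d)$ and every strong exponent below $1/(18+20d)$. He notes that the transformation is sharp for real variables with three moments. There, however, the loss comes from the largest summand.

1.3.2. Berthet and Mason [2] raise these two numbers to $1/(2+10d)$ and $1/(6+20d)$. The transformation is unchanged.

**1.4. RESULTS.** — We show that the loss is controlled by the number of bits needed to describe one observation.

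Theorem 3.1 bounds $\omega_n$ in terms of $\varepsilon_n$, in an arbitrary norm, for variables with finitely many values. For V.Č.-classes of sets and for Hölder balls it gives, whatever $P$ may be,
$$\varepsilon_n\le\omega_n\le C(Ln)^{11}(\varepsilon_n+Ln).\tag{1.3}$$
One need not know the size of $\varepsilon_n$, or how the weak couplings are built. Theorem 4.1 is the almost sure version, and allows some unbounded classes.

Theorem 5.1 shows that a polynomial loss can occur when $n^\zeta$ bits are allowed, however small $\zeta>0$ may be. So the Hungarian construction has no counterpart valid for all Donsker classes, even when the envelope has all moments.

## 2. CODING NUMBERS

**2.1. DEFINITION.** — $\mathscr N(n,\eta)$ is the least $N$ for which there is a centered measurable map $\xi$ from the sample space to $\ell^\infty(\mathscr F)$, with at most $N$ values, such that
$$\|\xi\|\le\eta\qquad\text{and}\qquad E\Big\|\sum_{i\le n}\big(X_i-\xi(x_i)\big)\Big\|\le\eta .$$

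For $2<p\le\infty$ we consider the following condition.

$(\mathscr C_p)$ $F\in L^p(P)$, and there is $A$ such that $\mathscr N(n,An^{1/p}Ln)\le An^A$ for all $n$.

When $p=\infty$ we normalize so that $F\le1$.

**2.2. V.Č.-CLASSES.** — *Suppose that $F\in L^p(P)$, that $(\mathscr F,F)$ has finite $(2)$-entropy dimension in the sense of* [13] *(polynomial uniform covering numbers), and that the sets $\{f>s\}$, $f\in\mathscr F$, $s\in\mathbb R$, form a V.Č.-class. Then $(\mathscr C_p)$ holds. In particular, every V.Č.-class of sets satisfies $(\mathscr C_\infty)$.*

*Proof.* Put $U=n^{1/p}$. Replacing each $f$ by $f1_{F\le U}$ changes $S_n$ by at most $2nP(F1_{F>U})\le CU$ in mean.

Next replace $f$ by a nearest point $\pi f$ of an $n^{-1/2}$-net in $L^2(P)$. The net can be taken of polynomial size. By [8, Proposition 2.1], a class bounded by $U$, with polynomial uniform covering numbers and variances at most $\tau^2\le U^2$, satisfies
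$$E\|S_n\|\le C\big(U\log(CU/\tau)+\tau\sqrt{n\log(CU/\tau)}\big).$$
Applied to the truncated differences $f-\pi f$, this bounds the second change by $CU\,Ln$.

Finally, round the values up to multiples of $1/n$, which changes $S_n$ by at most $2$. The resulting vector depends only on $1_{F\le U}$ and on membership in polynomially many sets $\{\pi f>j/n\}$. The dual of a V.Č.-class is a V.Č.-class [1], so these sets generate polynomially many atoms. Centering the vector gives $\xi$. ∎

**2.3. HÖLDER CLASSES.** — *A uniformly bounded class on $[0,1]^d$ with $|f(x)-f(y)|\le C|x-y|^s$ for some $s>0$ satisfies $(\mathscr C_\infty)$.*

It suffices to round $x$ to a grid of mesh about $n^{-1/s}$. This covers the balls $\Lambda_{\alpha,d}$ of [13], although their covering numbers are not polynomial.

## 3. THE TRANSFER INEQUALITY

### Statements of the results

**3.1. THEOREM.** — *Let $B$ be a separable Banach space. Let $X$ be a centered $B$-valued variable with at most $N$ values and $\|X\|\le U$, and let $G$ be any centered Gaussian vector in $B$. Define $\varepsilon_n$ and $\omega_n$ by (1.1), using independent copies of $X$ and of $G$. Then, with an absolute constant $C$,*
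$$\omega_n\le C\,\ell^{11}(\varepsilon_n+U),\qquad \ell=2+\log(nN).$$

The covariances of $X$ and $G$ need not agree. We may therefore discretize the observations without changing the bridge.

**3.2. COROLLARY.** — *In the setting of 1.1, whenever $\mathscr N(n,\eta)<\infty$,*
$$\omega_n\le C\big(2+\log(n\,\mathscr N(n,\eta))\big)^{11}(\varepsilon_n+\eta).$$

*Proof.* Symmetrization and Lévy's inequality give $E\max_{m\le n}\|\sum_{i\le m}(X_i-\xi(x_i))\|\le4\eta$. Apply 3.1 to $\xi(x_1)$ and $G_P$, and then draw each $x_i$ from its conditional law given $\xi(x_i)$. ∎

With 2.2 and 2.3, this proves (1.3).

### Description of the method

From the weak coupling at sample size $m$ we keep only the conditional mean of the Gaussian vector given one observation. This function $Y_m$ is short in the Cameron–Martin norm, and it can replace $X$ in a sum of $m$ terms. We make this replacement in each Haar coefficient of the walk. The new walk is compared with a Gaussian one in the presence of extra Gaussian noise. The error is expressed through the differences $Y_{2m}-Y_m$, and bounded by sums of only $2m$ copies of them. Finally we remove the noise.

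Several devices are borrowed. The dyadic decomposition comes from [11], and integration by parts was used for strong embeddings by Chatterjee [6]. Lemma 3.3 is a variant of Pisier's logarithmic bound for the Rademacher projection [16]. Smoothing with the part of the sample that has already been made Gaussian goes back to Sakhanenko [18]. Drawing one index from each block is used in the appendix of [13].

Write $\|\xi\|_q=(E\|\xi\|^q)^{1/q}$. Besides symmetrization and contraction, we need three facts.

- For independent centered vectors $\xi_k$ and $q\ge2$ [12, Theorem 6.20],
$$\Big\|\sum\xi_k\Big\|_q\le Cq\Big(\Big\|\sum\xi_k\Big\|_1+\big\|\max_k\|\xi_k\|\big\|_q\Big).\tag{3.1}$$
- A centered Gaussian vector $\Gamma$ satisfies $\|\Gamma\|_q\le C\sqrt q\,\|\Gamma\|_1$ [12].
- Let $A_k$ be independent positive semidefinite matrices of order $D$, with $\|A_k\|_{op}\le R$ and $\|\sum EA_k\|_{op}\le\mu$. Then [19, Theorem 1.1]
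$$\Pr\Big(\Big\|\sum A_k\Big\|_{op}\ge t\Big)\le D\,(e\mu/t)^{t/R},\qquad t\ge e\mu.\tag{3.2}$$

In this section $q=\ell$. Thus the maximum of at most $n$ variables has $L^q$ norm at most $e$ times the largest of their $L^q$ norms.

### Reductions

Represent $X$ as a step function on $[0,1]$ with at most $N$ steps. Make it constant on intervals of length $1/(nN)$, which alters it on a set of measure at most $1/n$, and recenter. This changes $\varepsilon_n$ and $\omega_n$ by at most $CU$, and $U$ and $\ell$ by bounded factors. So we may assume that $X=X(x)$, with $x$ uniform on a set of $N$ points.

Since $G$ is an $L^1$ limit of finite-dimensional Gaussian vectors, we may assume that $B$ is finite-dimensional. Then $G$ is the standard Gaussian vector of a Euclidean space $(H,|\cdot|)$ contained in $B$. No constant below depends on the dimension.

By homogeneity, take $\varepsilon_n+U=1$. Then $E\|G\|\le1$, and therefore $\|z\|\le2|z|$ on $H$.

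### What a weak coupling says about one observation

**3.3. LEMMA.** — *Let $\xi_1$ be an integrable $B$-valued variable, and let $\xi_2,\xi_3,\dots$ be $H$-valued with $E|\xi_j|^2\le D^2$. If $E\|\sum_j\rho^j\xi_j\|\le K$ for all $\rho\in[0,1/2]$, then*
$$E\|\xi_1\|\le C(K+1)\log^2(2+D).$$

*Proof.* Choose an integer $Q\le C\log(2+D)$ with $2^{Q}\ge 2+2D$. The terms of degree above $Q$ contribute at most $1$ in $L^1(B)$. By Markov's inequality, a real polynomial of degree $Q$ on $[0,1/2]$ has derivative at most $4Q^2$ times its supremum. By the Hahn–Banach theorem the same holds with coefficients in $L^1(B)$. Take the derivative at $0$. ∎

**3.4. PROPOSITION.** — *For each $m\le n$ there is a centered $H$-valued function $Y_m$ of $x$, with covariance $\Sigma_m$, such that:*

*a) $|Y_m|^2\le Cm\ell$ and $\Sigma_m\preceq I$;*

*b) $\|Y_m\|\le C\ell^2$ and $E\|\sum_{i\le m}(X-Y_m)(x_i)\|\le C\ell^2$;*

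*c) $\sqrt m\,E\|(I-\Sigma_m)G\|\le C\ell^4$.*

*Proof.* Take a coupling with $E\|S_m-\sqrt mG\|\le1$ which is invariant under permutations of $x_1,\dots,x_m$. Put
$$y(x)=\sqrt m\,E[G\mid x_1=x],\qquad g=\sqrt m\,E[G\mid x_1,\dots,x_m].$$
For any event $\mathcal A$ we have $|E[G\mid\mathcal A]|^2\le2\log(1/\Pr\mathcal A)$. Hence
$$|y|^2\le2m\log N,\qquad |g|^2\le2m^2\log N .$$

Let $g=\sum_{j\ge1}g_j$ be the Hoeffding decomposition. Its first term is $g_1=\sum_i y(x_i)$, so orthogonality gives $\operatorname{Cov}y\preceq I$. Resample each $x_i$ with probability $1-\rho$ and average over the resampling. This operation is a contraction of $L^1(B)$, and it sends $S_m-g$ to
$$\rho(S_m-g_1)-\sum_{j\ge2}\rho^jg_j .$$
Since $E\|S_m-g\|\le1$, Lemma 3.3 yields
$$K:=E\|S_m-g_1\|\le C\ell^2 .$$

Next expand $E[g_1\mid G]-\sqrt mG$ in Hermite polynomials. Its mean norm is at most $K+1$. Its linear term is $\sqrt m(\operatorname{Cov}y-I)G$, because $E[g_1G^T]=\sqrt m\operatorname{Cov}y$. Its higher terms have second moments at most $E|g_1|^2\le2m^2\log N$. The Ornstein–Uhlenbeck semigroup is a contraction of $L^1(B)$, so Lemma 3.3 gives
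$$\sqrt m\,E\|(I-\operatorname{Cov}y)G\|\le C\ell^4.\tag{3.3}$$

It remains to remove the large values of $\|y\|$. Put $e=X-y$ and $\mathcal B=\{\|e\|>4K+1\}$. Symmetrization gives $E\max_{i\le m}\|e(x_i)\|\le2K$, whence $(1-\Pr\mathcal B)^m\ge1/2$. Considering the event that exactly one $x_i$ lies in $\mathcal B$, we get $mE(\|e\|1_{\mathcal B})\le4K$. On $\mathcal B$ we have $\|y\|\le2\|e\|$, so
$$mE(\|y\|1_{\mathcal B})\le8K .$$
Define $Y_m=y1_{\mathcal B^c}+b$, with $b=E(y1_{\mathcal B})$. Then
$$\Sigma_m=\operatorname{Cov}y-E(yy^T1_{\mathcal B})-bb^T,$$
and a) and b) follow. Each of the two subtracted operators, applied to $\sqrt mG$, has mean norm at most $\sqrt m\,(8K/m)\sqrt{2m\log N}$. Together with (3.3), this gives c). ∎

### Comparison in the presence of noise

**3.5. PROPOSITION.** — *There is $\sigma\ge1$ with $\sigma^2\le C\ell^5$ such that the following holds. Let $\nu=2^J\le n$, and let $\Psi$ be $1$-Lipschitz on $B^\nu$ for the norm $|||z|||=\max_{k}\|z_1+\dots+z_k\|$. Let $Z,Z'$ be standard Gaussian vectors of $\mathbb H=H^\nu$, independent of each other and of the $x_i$. Then*
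$$\big|E\Psi\big((X(x_i))_{i\le\nu}+\sigma Z\big)-E\Psi(Z'+\sigma Z)\big|\le C\ell^5 .$$

*Proof.* We may assume that $\Psi$ is smooth with bounded derivatives. Gradients are taken along $\mathbb H$. Put
$$\kappa=C_0\ell^2,\qquad\sigma=\kappa\sqrt\ell,$$
where the absolute constant $C_0\ge1$ is chosen in Step 4.

Let $h$ run through the orthonormal Haar basis of $\mathbb R^\nu$, the constant vector included, and let $2^{a(h)}$ be the length of the support of $h$. There are $J+1$ layers of disjointly supported vectors. At most one vector of each layer contributes to a given partial sum. Hence
$$\Big|\Big|\Big|\sum_hh\otimes z_h\Big|\Big|\Big|\le(J+1)\max_h2^{a(h)/2}\|z_h\|.\tag{3.4}$$

*Step 1: changing the walk.* Define
$$\Xi(i,x)=\sum_hh(i)\;h\otimes Y_{2^{a(h)}}(x)\in\mathbb H .$$
The Haar coefficients of $(X(x_i))_i-\sum_i\Xi(i,x_i)$ are $\sum_ih(i)(X-Y_{2^{a(h)}})(x_i)$. By 3.4 b), symmetrization, (3.1) and (3.4), this difference has mean norm at most $C\ell^4$.

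*Step 2: changing the Gaussian vector.* By orthonormality, $\sum_i\Xi(i,x_i)$ has covariance
$$\Sigma=\sum_hhh^T\otimes\Sigma_{2^{a(h)}}\preceq I .$$
Interpolate linearly between the covariances $\Sigma$ and $I$, and integrate by parts in $Z$. By 3.4 c) and (3.4),
$$\big|E\Psi(\Sigma^{1/2}Z'+\sigma Z)-E\Psi(Z'+\sigma Z)\big|\le\frac1{2\sigma}E\,|||(I-\Sigma)Z|||\le C\ell^3 .$$

*Step 3: a formula for the remaining difference.* Fix $s\in[0,1]$. Independently for each $i$, let $R_i$ equal $\Xi(i,x_i)$ with probability $s$, and otherwise a centered Gaussian vector with the same covariance. Put $\Theta=\sum_iR_i+\sigma Z$ and $\Phi(s)=E\Psi(\Theta)$. It suffices to prove that $|\Phi'(s)|\le C\ell^5$.

Put $Y_{1/2}=0$ and $D_j=Y_{2^j}-Y_{2^{j-1}}$ for $0\le j\le J$. With Rademacher signs $\epsilon_k$, 3.4 b) and (3.1) give
$$\|D_j\|\le C\ell^2,\qquad\Big\|\sum_{k\le2^j}\epsilon_kD_j(x_k)\Big\|_q\le C\ell^3.\tag{3.5}$$
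Split $\Xi=\sum_{r=0}^J\Xi_r$, where
$$\Xi_r(i,x)=\sum_{a(h)\ge r}h(i)\;h\otimes D_{a(h)-r}(x).$$
For $\theta\in[0,1]$ let
$$u=u_{r,\theta}(i,x)=\theta\,\Xi_r(i,x)+\sum_{r'>r}\Xi_{r'}(i,x).$$
When $a(h)\ge r$, the $h$-coefficient of $u$ is $h(i)$ times a convex combination of $Y_{2^{a(h)-r}}$ and $Y_{2^{a(h)-r-1}}$. Otherwise it is zero. So 3.4 a) gives
$$|u|^2\le C\ell^22^{-r},\qquad\sum_iE_x[uu^T]\preceq I.\tag{3.6}$$

Let $x$ be a fresh uniform point. Let $\Gamma=\Gamma_{r,\theta}(i)$ be centered Gaussian with the covariance of $u$, independent of everything else. Put
$$\psi_i(w)=E\Psi(\Theta-R_i+w),\qquad \Delta_i(r,\theta)=E\psi_i(u)-E\psi_i(\Gamma).$$
Then $\Phi'(s)=\sum_i\Delta_i(0,1)$. Moreover $\Delta_i(r,0)=\Delta_i(r+1,1)$ for $r<J$, and $\Delta_i(J,0)=0$. Since $\Xi_r$ is centered,
$$\partial_\theta\Delta_i=E\big\langle\Xi_r(i,x),\ \nabla\psi_i(u)-\nabla\psi_i(0)-\nabla^2\psi_i(\Gamma)u\big\rangle .$$

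Write $\mathcal E(w)=\exp(\langle w,Z\rangle/\sigma-|w|^2/2\sigma^2)$. The Cameron–Martin formula gives
$$\nabla\psi_i(w)=E[\nabla\Psi(\Theta)\,\mathcal E(w-R_i)].$$
All terms now involve the gradient at the same point $\Theta$. Therefore
$$|\Phi'(s)|\le\sum_{r=0}^J\int_0^1E\,|||V_{r,\theta}|||\,d\theta,\qquad V_{r,\theta}=\sum_iE_{x,\Gamma}\big[\Xi_r(i,x)\,\mu(i,x,\Gamma)\big],\tag{3.7}$$
where
$$\mu(i,x,\Gamma)=\mathcal E(u-R_i)-\mathcal E(-R_i)-\frac{d}{d\tau}\Big|_{\tau=0}\mathcal E(\Gamma+\tau u-R_i).$$

*Step 4: control of one Haar coefficient.* Fix $r$, $\theta$ and $h$ with $a=a(h)\ge r$, and put $j=a-r$. Cut the support of $h$ into $2^j$ blocks of length $2^r$. Independently for each block $k$, draw a uniform index $i_k$ in the block, a uniform point $x'_k$, and a vector $\Gamma_k$ distributed as $\Gamma_{r,\theta}(i_k)$. Let $u_k$ and $\mu_k$ be the corresponding values of $u$ and $\mu$. The $h$-coefficient $V_h$ of $V_{r,\theta}$ satisfies
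$$2^{a/2}V_h=2^r\,E\Big[\sum_{k\le2^j}\operatorname{sgn}h(i_k)\,D_j(x'_k)\,\mu_k\ \Big|\ Z,(R_i)\Big].\tag{3.8}$$

We shall replace the $\mu_k$ by independent multipliers. Let $\mathcal G$ be the $\sigma$-field generated by the draws and the $R_i$; it is independent of $Z$. Put
$$w_{k1}=2^{r/2}u_k,\qquad w_{k2}=2^{r/2}\Gamma_k,\qquad w_{k3}=R_{i_k}.$$
These triples are independent. They lie in the span of the vectors $u_{r,\theta}(i,x)$ and $\Xi(i,x)$, which has dimension at most $2nN$. By (3.6),
$$\sum_{k,b}E\,w_{kb}w_{kb}^T\preceq3I .$$
The law of each $w_{kb}$ is a mixture of laws supported in a ball of radius $C\ell$ and of centered Gaussian laws with second moment at most $C\ell^2$. Hence all the $|w_{kb}|^2$ are at most $C\ell^3$, outside an event of probability $n^{-2}/2$.

Apply (3.2) to the truncated vectors. If $C_0$ is large enough, the Gram matrix $\mathsf M$ of the $w_{kb}$ satisfies $\mathsf M\preceq\kappa^2I$ on an event $\Omega_0\in\mathcal G$ of probability at least $1-n^{-2}$.

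On $\Omega_0$, conditionally on $\mathcal G$, take a centered Gaussian array $(\zeta_{kb})$ independent of $Z$ with covariance $\kappa^2I-\mathsf M$. Put
$$\gamma_{kb}=\big(\langle w_{kb},Z\rangle+\zeta_{kb}\big)/\kappa .$$
Off $\Omega_0$, let $(\gamma_{kb})$ be a fresh standard Gaussian array. In this way the $\gamma_{kb}$ are i.i.d. standard normal and independent of $\mathcal G$.

Let $\alpha=\kappa/\sigma=q^{-1/2}$ and $\beta=2^{-r/2}\alpha$. On $\Omega_0$, for every $t\in\mathbb R^3$,
$$E\Big[\exp\Big(\alpha\sum_bt_b\gamma_{kb}-\frac{\alpha^2|t|^2}2\Big)\ \Big|\ Z,\mathcal G\Big]=\mathcal E\Big(\sum_bt_bw_{kb}\Big).$$
Consequently $\mu_k=E[\chi_k\mid Z,\mathcal G]$ on $\Omega_0$, where
$$\chi_k=e^{-\alpha\gamma_{k3}-\alpha^2/2}\Big(e^{\beta\gamma_{k1}-\beta^2/2}-1-\beta\gamma_{k1}e^{\beta\gamma_{k2}-\beta^2/2}\Big).$$

The $\chi_k$ are i.i.d., centered and independent of $\mathcal G$. The first factor has $L^q$ norm at most $\sqrt e$. By hypercontractivity, the Hermite component of degree $i$ of $e^{\beta\gamma-\beta^2/2}$ has $L^q$ norm at most $(\sqrt q\,\beta)^i/\sqrt{i!}$. The terms of degree $0$ and $1$ cancel in the second factor. Thus
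$$\|\chi_k\|_q\le Cq\beta^2=C2^{-r}.$$
By Jensen's inequality, symmetrization, contraction and (3.5), the contribution of $\Omega_0$ to (3.8) has $L^q$ norm at most
$$2\cdot2^r\,\big\|\max_k|\chi_k|\big\|_q\,\Big\|\sum_{k\le2^j}\epsilon_kD_j(x'_k)\Big\|_q\le C\ell^3 .$$

For the complement, note that $E[\,|\mu_k|\mid\mathcal G]\le2+|u_k|/\sigma\le C$. So the contribution of $\Omega_0^c$ has mean norm at most $Cn\ell^2\Pr(\Omega_0^c)\le C\ell^2/n$.

*Conclusion.* Take the maximum over the $\nu\le n$ Haar vectors, using the $L^q$ bound for the first contribution and summing the second. By (3.4), $E\,|||V_{r,\theta}|||\le C\ell^4$. Then (3.7) gives $|\Phi'(s)|\le C\ell^5$. ∎

### Proof of Theorem 3.1

Let $\mathcal S_k$ be the polygonal line on $[0,1]$ with value $S_i$ at $i/k$, and define $\mathcal T_k$ likewise from the Gaussian walk. Let $\mathcal W_t$ be a Brownian motion on $[0,1]$ whose terminal value is distributed as $\sqrt t\,G$. Write $\mathsf d$ for the Kantorovich distance associated with the supremum norm; adding the same independent process to both arguments does not increase it. Put $d_k=\mathsf d(\mathcal S_k,\mathcal W_k)$, so that $\omega_n\le d_n$.

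If $k\le\sigma^2+1$, then trivially $d_k\le C\ell^5$. If $\sigma^2+1<k\le n$, let $\nu$ be the largest power of $2$ not exceeding $k/(\sigma^2+1)$, and put $k'=k-\nu\ge\sigma^2\nu$. We make four replacements, in which all sums have independent terms.

1°) Assign the $i$-th summand to a first walk when $\lfloor ik'/k\rfloor>\lfloor(i-1)k'/k\rfloor$, and to a second walk otherwise. By time $t$ the two walks have received $k't$ and $\nu t$ summands, up to an error of $2$ each. Hence $\mathsf d(\mathcal S_k,\mathcal S_{k'}+\mathcal S_\nu)\le5$.

2°) Replacing $\mathcal S_{k'}$ by $\mathcal W_{k'}$ costs at most $d_{k'}$.

3°) The process $\mathcal W_{k'}$ is the sum of a copy of $\sigma\mathcal T_\nu$ and an independent process. By 3.5 and Kantorovich duality, replacing $\mathcal S_\nu$ by $\mathcal T_\nu$ now costs at most $C\ell^5$.

4°) Replacing $\mathcal T_\nu$ by $\mathcal W_\nu$ costs the expected maximum of $\nu$ Brownian bridges of unit duration. This is at most $C\sqrt\ell\,E\|G\|$.

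Thus $d_k\le d_{k'}+C\ell^5$, with $k'\le k\big(1-1/(2\sigma^2+2)\big)$. Starting from $n$, the recursion stops after at most $C\sigma^2\ell\le C\ell^6$ steps. Hence $d_n\le C\ell^{11}$. ∎

## 4. ALMOST SURE RATES

**4.1. THEOREM.** — *Assume $(\mathscr C_p)$ for some $2<p\le\infty$, and assume the weak principle (1.2) with exponent $\gamma$. Put $\gamma'=\min(\gamma,\frac12-\frac1p)$. Then there is a single coupling of the infinite sequences for which*
$$\frac1{\sqrt n}\|S_n-T_n\|=O\big(n^{-\gamma'}(Ln)^{14}\big)\qquad\text{a.s.}$$

*Proof.* We first turn (1.2) into a bound in mean. Write $\nu_n=\nu_n'+\nu_n''$, where $\nu'_n$ corresponds to the functions $f1_{F\le n^{1/p}}$. Then $E\|\nu_n''\|\le Cn^{1/p-1/2}$.

By (1.2), $\|\nu_n'\|$ is bounded in probability, and the summands of $\nu_n'$ are uniformly bounded. The Hoffmann-Jørgensen inequality [12, Chapter 6] and (3.1) therefore give $\|\nu_n'\|_q\le Cq$ for all $q\ge2$. Apply Hölder's inequality with $q=2+\log n$ on the exceptional event of (1.2). We obtain
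$$E\|\nu_n-G_P\|\le Cn^{-\gamma'}Ln .$$
With $\theta=\frac12-\gamma'\ge1/p$, Corollary 3.2 now gives $\omega_n\le Cn^\theta(Ln)^{12}$.

Use independent, nearly optimal couplings on consecutive blocks of lengths $2^j$, $j\ge1$. Let $\Delta_j$ be the maximal error accumulated inside block $j$. The series $\sum_j\Delta_j/(2^{j\theta}j^{14})$ has finite mean, so it converges almost surely. Hence $\sum_{j\le J}\Delta_j=O(2^{J\theta}J^{14})$ almost surely. ∎

*Comments.*

— The restriction $\gamma'\le\frac12-\frac1p$ is already needed on the real line [3]. Under $(\mathscr C_p)$ it is the only source of polynomial loss.

— For a V.Č.-class of sets with real density $d$ and any $P$, the weak result of [2] now gives every strong exponent below $1/(2+10d)$, in place of $1/(6+20d)$. Any better weak exponent, valid for all laws or for just one, transfers in the same way.

— By 2.2 and 2.3, the same is true of the polynomial rates of [5] and [17], when the index class is a V.Č.-class of sets or a bounded, uniformly Lipschitz class on a cube.

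## 5. A CLASS FOR WHICH THE TWO RATES DIFFER

**5.1. THEOREM.** — *For each integer $A\ge0$ there are a law $P$ and a countable $P$-Donsker class $\mathscr F$, whose envelope satisfies $Pe^{cF^2}<\infty$ for some $c>0$, with the following properties.*

*a) $\sup_n\varepsilon_n<\infty$. That is, the Kantorovich distance between $\nu_n$ and $G_P$ is $O(n^{-1/2})$.*

*b) Under every coupling, almost surely for all large $n$,*
$$\max_{m\le n}\|S_m-T_m\|\ge c\,n^{1/(5+A)}(Ln)^{-2}.$$

*c) If $A\ge1$, then $\log\mathscr N(n,C\,Ln)\le Cn^{37/A}Ln$.*

We build a centered variable in a separable Banach space, and take for $\mathscr F$ a countable norming set of linear forms. The variable has two components. The total of the second retains a trace of each of $k$ block sums of the first. A coupling at one time has to erase a single such trace, whereas a coupling of the paths has to erase all $k$.

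### The building block

Fix an integer $k\ge4$ and put
$$a=k^{3/2},\quad m=k^4,\quad R=k^{11},\quad d=k^{26},\quad\pi=k^{-A}.$$
A *unit Gaussian vector* is one with law $N(0,I/d)$ in $\mathbb R^d$. Take the following independent variables:

- a unit Gaussian vector $Y$;
- an $R\times d$ matrix $V$ with independent unit Gaussian rows;
- a uniform label $\alpha\in\{1,\dots,R\}$ and a uniform sign $\eta$;
- a Bernoulli variable $\tau$ with mean $\pi$.

Set
$$X=\tau\,\big(Y,\ a\eta\,e_\alpha\otimes Y+V\big).$$
The Gaussian vector with the same covariance is $G=\sqrt\pi\,\big(Y,\sqrt{1+a^2/R}\;V\big)$.

Let $\mathcal U$ be the set of $k\times R$ matrices with entries in $\{0,\pm m^{-1/2}\}$, having at most one nonzero entry in each column and at most $2m$ in each row. These matrices have operator norm at most $\sqrt2$. With $\|\cdot\|_*$ the nuclear norm, define
$$\|(y,M)\|=|y|+[M],\qquad[M]=a^{-1}\max_{u\in\mathcal U}\|uM\|_* .$$
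For vectors $v,y$ and diagonal matrices $D$,
$$[M]\le\sqrt2\,\|M\|_{op},\qquad[v\otimes y]\le\frac{\sqrt2}a|v||y|,\qquad[DM]\le a^{-2}\|D\|_{HS}\|M\|_{op}.\tag{5.1}$$
The first bound uses $k\le a$. The last uses $\|uD\|_*\le\sqrt k\,\|uD\|_{HS}\le\sqrt{k/m}\,\|D\|_{HS}$.

Since $R\le d$, we have $E\|V\|_{op}\le2$. By Gaussian concentration, $\|X\|$ and $\|G\|$ are subgaussian uniformly in $k$. Also $E\|X\|\le C\pi$.

**5.2. LEMMA.** — *For this block, $\varepsilon_n\le C$ for all $n$, with an absolute constant $C$.*

*Proof.* Call a summand active if $\tau_i=1$, and condition on all the $\tau_i,\alpha_i,\eta_i$. Let $t$ be the number of active summands among the first $n$. Let $t_\alpha$ be the number of these with label $\alpha$, and $s_\alpha$ the sum of their signs.

If $t\ge1$, then $S_n=(\sqrt t\,\bar Y,D\bar V)$, where $D$ is diagonal with entries $D_\alpha=(t+a^2t_\alpha)^{1/2}$. Here $(\bar Y,\bar V)$ is jointly Gaussian, $\bar Y$ is distributed as $Y$, and $\bar V$ as $V$. The correlation between $\bar Y$ and row $\alpha$ of $\bar V$ is
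$$v_\alpha=\frac{as_\alpha}{\sqrt t\,D_\alpha}.$$
In particular $|v|\le1$. We may therefore take a copy $(\bar Y,V')$ of $(Y,V)$, independent of the conditioning variables, and realize
$$\bar V=v\otimes\bar Y+(I-vv^T)^{1/2}V'=V'+v\otimes z,\qquad|z|\le|\bar Y|+\|V'\|_{op}.$$

Let $G'=(\bar Y,\sqrt{1+a^2/R}\;V')$ and $D'=\sqrt{t(1+a^2/R)}\;I$. Then
$$S_n-\sqrt t\,G'=\big(0,\ (D-D')V'+Dv\otimes z\big).$$
Moreover
$$\|D-D'\|_{HS}^2\le\frac{a^4}t\sum_\alpha\Big(t_\alpha-\frac tR\Big)^2,\qquad|Dv|^2=\frac{a^2}t\sum_\alpha s_\alpha^2 .$$
Given $t$, these two quantities have means at most $a^4$ and $a^2$. By (5.1), $E\|S_n-\sqrt t\,G'\|\le C$; the case $t=0$ contributes nothing.

Finally, $\sqrt{\pi n}\,G'$ has the law of $T_n$, and $E|\sqrt t-\sqrt{\pi n}|\le1$. ∎

**5.3. LEMMA.** — *Let $n=km/\pi=k^{5+A}$. Under every coupling,*
$$\Pr\Big(\max_{i\le n}\|S_i-T_i\|\ge k/75\Big)\ge1-C/k .$$

*Proof.* Cut $\{1,\dots,n\}$ into $k$ consecutive blocks of length $m/\pi$. Let $y$ be the $k\times d$ matrix whose row $y_b$ is the sum of the first components over block $b$. Let $M$ be the second component of $S_n$. Define $y'$ and $M'$ in the same way from the Gaussian walk. We describe one likely event for each walk.

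*The walk $S$.* With probability at least $1-C/k$, every block contains between $m/2$ and $2m$ active summands, and all active labels are distinct. Define $u\in\mathcal U$ by $u_{b,\alpha_i}=\eta_im^{-1/2}$ for $i$ active in block $b$, all other entries being zero. Row $b$ of $uM$ is
$$am^{-1/2}y_b+z_b .$$
Given the $\tau_i,\alpha_i,\eta_i$, the vector $z_b$ is independent of $y$, and is a unit Gaussian vector multiplied by at most $2\sqrt{km}$. By Chebyshev's inequality, outside a further event of probability $C/k$, we have for all $b$
$$m/4\le|y_b|^2\le4m,\qquad|z_b|\le4\sqrt{km},\qquad|\langle z_b,y_b\rangle|\le1 .$$
Then the rows of $uM$ have length at most $6\sqrt{km}$, and
$$\langle uM,y\rangle\ge k\big(a\sqrt m/4-1\big).$$

*The walk $T$.* Here $M'$ and $y'$ are independent, and $\langle M'_\alpha,y'_b\rangle$ has variance at most $2km^2/d$. By Chebyshev's inequality, all $Rk$ of these products have absolute value at most $m^{-1/2}$, except with probability $2Rk^2m^3/d=2/k$. So, with probability at least $1-C/k$,
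$$\|y'\|_{op}\le3\sqrt m\qquad\text{and}\qquad|\langle uM',y'\rangle|\le2k\quad\text{for every }u\in\mathcal U .$$

Suppose that both events occur, and let $\Delta=\max_{i\le n}\|S_i-T_i\|$. Then $|y_b-y'_b|\le2\Delta$ and $\|u(M-M')\|_*\le a\Delta$. Therefore
$$k\Big(\frac{a\sqrt m}4-3\Big)\le\langle u(M-M'),y'\rangle+\langle uM,y-y'\rangle\le3a\sqrt m\,\Delta+12k\sqrt{km}\,\Delta=15a\sqrt m\,\Delta .$$
Since $a\sqrt m\ge128$, this gives $\Delta\ge k/75$. ∎

### Proof of Theorem 5.1

Take independent blocks $X^{(j)}$ with $k=2^j$, $j\ge2$, and let $X=(j^{-2}X^{(j)})_j$ in the $\ell^1$-sum of their spaces. Then $\|X\|$ is subgaussian. Coupling the components independently by 5.2 gives a), and with it the Donsker property.

By 5.3 and the Borel–Cantelli lemma, almost surely for all large $j$, the error up to time $2^{j(5+A)}$ is at least $2^j/(75j^2)$. This gives b).

For c), discard the components with $2^j>n^{1/A}$. Their total mean norm is at most $C/n$. The remaining ones live in a space of dimension at most $Cn^{37/A}$. Round this part to a $1/n$-net of the ball of radius $C\,Ln$, replace it by $0$ outside the ball, and center. The resulting $\xi$ satisfies $E\|X-\xi\|\le C/n$, and the logarithm of its number of values is at most $Cn^{37/A}Ln$. ∎

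*Comments.*

— With $A=0$, the weak rate is $n^{-1/2}$, and no strong exponent above $3/10$ is possible.

— By 3.2, if $\eta_n$ and $\log\mathscr N(n,\eta_n)$ are both $n^{o(1)}$, then $\omega_n\le n^{o(1)}(1+\varepsilon_n)$. Taking $A$ large shows that no fixed power $n^\zeta$ can be allowed for $\log\mathscr N$. It also shows that the exponent $11$ in Theorem 3.1 cannot be replaced by a number below $1/37$.

— Several questions are not settled here. For unrestricted classes with weak rate $n^{-1/2}$, a gap remains between the exponent $1/6$ given by blocking and the obstruction at $3/10$. I do not know whether the assumption on level sets in 2.2 is needed for the conclusion of 4.1. Finally, because of its logarithmic factor, Theorem 3.1 does not address Massart's second transformation, which concerns logarithmic rates.
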